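# Estimation of KL Divergence: Carleman's Condition and the $k/\log k$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of the Kullback–Leibler divergence $D(P\|Q)$ from $m$ samples of $P$ and $n$ samples of $Q$ is studied on an alphabet of size $k$. The Rényi divergences of orders $\alpha=2,3,\dots$ are subject to arbitrary bounds $D_\alpha(P\|Q)\le\log f_\alpha$ with $f_\alpha\ge2$. The minimax quadratic risk, capped at one, is determined within universal constant factors for all $k,m,n$ and all such bounds. It is governed by a partial sum of the Carleman series $\sum_\alpha f_\alpha^{-1/2}$, whose length depends on both sample sizes. A dichotomy follows. If the series converges, order $k/\log k$ samples of $P$ are necessary. If it diverges, each fixed accuracy is attained with $k^{1-\delta}$ samples of $P$, for some $\delta>0$, and $O(k/\log k)$ samples of $Q$. The same dichotomy is proved for every divergence with a continuous non-polynomial generator of admissible growth, including total variation, Hellinger and Jensen–Shannon. The lower bound uses joint priors on $(P,Q)$, and the estimator uses a weighted polynomial approximation.

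## I. Introduction

Estimates of the Kullback–Leibler (KL) divergence are used to compare data sources in outlier detection, classification and two-sample testing. On an alphabet of size $k$, this divergence and several related quantities are known to require order $k/\log k$ samples. This paper identifies the property of the density ratio that is responsible for this barrier.

Let $P\ll Q$ be distributions on $[k]$, $k\ge2$, and write $t_i=P_i/Q_i$, with $0/0=0$. The goal is to estimate
$$D(P\|Q)=\sum_{i=1}^kP_i\log t_i$$
from independent histograms $M\sim\mathrm{Multinomial}(m,P)$ and $N\sim\mathrm{Multinomial}(n,Q)$.

Bu, Zou, Liang and Veeravalli [1] showed that this is impossible without a restriction on the density ratio. They assumed that the ratio is bounded, and remarked that this is a bound on the Rényi divergence of order infinity, chosen for convenience. We allow a separate bound at every integer order.

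**Definition 1.** A *profile* is a sequence $f=(f_2,f_3,\dots)$ in $[2,\infty]$, with $f_2<\infty$, such that $F_0=1$, $F_j=f_{j+1}^{\,j}$ is log-convex in $j$. The associated set of pairs is
$$\mathcal M_{k,f}=\Big\{(P,Q):\ \sum_iP_it_i^{\,j}\le F_j\ \text{ for all }j\ge1\Big\}.$$

Thus $\mathcal M_{k,f}$ consists of the pairs with $D_\alpha(P\|Q)\le\log f_\alpha$ for $\alpha=2,3,\dots$. Log-convexity costs no generality: moments are log-convex, so replacing $\log F_j$ by its greatest convex minorant leaves the set unchanged. It implies that $f_\alpha$ is nondecreasing. A constant profile is a bound on the density ratio.

The minimax quadratic risk is
$$R^*=\inf_{\hat D}\sup_{(P,Q)\in\mathcal M_{k,f}}\mathbb E\big[(\hat D(M,N)-D(P\|Q))^2\big].$$
For $D_\phi(P\|Q)=\sum_iQ_i\phi(t_i)$, the corresponding risk is denoted by $R^*_\phi$.

**Definition 2.** A profile satisfies *Carleman's condition* if $\sum_{\alpha\ge2}f_\alpha^{-1/2}=\infty$.

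This is the classical condition under which a law on $[0,\infty)$ with moments at most $F_j$ is determined by its moments [11].

### A. Notations

We write $L=\log k$. The relations $\lesssim,\gtrsim,\asymp$ and the letter $C$ involve universal constants unless stated otherwise. We write $a\gg b$ if $a/b\to\infty$ as $k\to\infty$. The falling factorial is $(x)_j$, the standard deviation is $\mathrm{sd}$, and $1/\infty=0$.

### B. Comparison to Related Problems

The sample complexity $k/\log k$ was discovered for entropy in [3]. Minimax rates were obtained for entropy in [4], [5] and for total variation in [6], using polynomial approximation and moment-matching priors as in [7]. We use both techniques.

The closest results are those of [1] and, independently, [2]. For a density ratio at most $u\ge L^2$, and under conditions on $m$ and $n$, they give
$$R^*\asymp\Big(\frac k{mL}+\frac{ku}{nL}\Big)^2+\frac{\log^2u}m+\frac un.\tag{1}$$
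The lower bound in [1] treats $P$ and $Q$ one at a time. It is suggested there that joint priors might remove the condition $u\ge L^2$.

The $j$th power sum of a single distribution can be estimated from order $k^{1-1/j}$ samples [8]. Related moment arguments on a bounded range appear in [9], [10]. Here the ratio may be unbounded, and $Q$ is sampled too sparsely to be learned.

Carleman's condition is central to weighted polynomial approximation [12]. Koehler and Wu [13] recently obtained quantitative approximation results under it, with applications to smoothed analysis. The approximation bounds needed here must match uniformly over profiles, and we prove them directly. Our multipliers follow the classical sinc-product construction for non-quasianalytic classes [14]. The joint priors use Lorentz's observation that a bounded polynomial without low-order terms is small near the origin [15].

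### C. Summary of Main Results

Let $J$ be the smallest integer $\alpha\ge2$ such that
$$\alpha\ge\min\Bigg\{\sqrt{\frac{nL}k},\ \frac{L}{\log\big(e+\frac{kL}{mf_\alpha}\big)}\Bigg\}.\tag{2}$$
Roughly, $J$ is the number of moments of the density ratio that the data reveal. Define
$$S=\sum_{\alpha=2}^Jf_\alpha^{-1/2},\qquad B=\inf_{\alpha\ge2}\Big(\frac{kf_\alpha}{nL}\Big)^{1-1/\alpha}.$$

**Theorem 1.** *For all $k\ge2$, $m,n\ge1$ and every profile, $\min\{1,R^*\}\asymp\min\{1,\rho\}$, where*
$$\rho=\bigg(\frac1{mL/k+S^2}+B\bigg)^2+\frac{\log^2f_2}m+\frac{f_2}n.\tag{3}$$

For a fixed profile, $B\to0$ exactly when $n\gg k/L$. If the Carleman series converges, $S$ is bounded. If it diverges and $n\gg k/L$, then $S\to\infty$ exactly when $m\ge k^{1-o(1)}$. This gives the following corollary.

**Corollary 1.** *Fix a profile. Then $R^*\to0$ as $k\to\infty$ if and only if $n\gg k/\log k$ and*
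$$\begin{cases}m\ge k^{1-o(1)},&\text{if Carleman's condition holds},\\ m\gg k/\log k,&\text{if it fails}.\end{cases}$$

**Remark 1.** The profile $f_\alpha=2\alpha^\theta$ describes ratios with tails like $\exp(-ct^{1/\theta})$. Fix $\delta\in(0,1/2]$, and let $m=k^{1-\delta}$, $n=k$ and $k\to\infty$. Up to constants depending on $\theta$, the limiting root mean square error is $\delta^{2-\theta}$ for $\theta<2$, is $1/\log^2(1/\delta)$ for $\theta=2$, and is $1$ for $\theta>2$. The critical tail is therefore $\exp(-c\sqrt t)$.

**Remark 2.** Unlike (1), the risk does not split into a cost for $P$ and a cost for $Q$. Take $f_\alpha=2\alpha$, $m=k/L$ and $n=k$. Then $\sqrt{R^*}\asymp L^{-1/2}$, whereas making either sample infinite reduces the error to order $(\log L)/L$. A lower bound that treats one distribution as known cannot give Theorem 1.

**Remark 3.** For $f_\alpha\equiv u$ and $\rho\le1$, (3) becomes (1) with $k/(mL)$ replaced by
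$$\min\Big\{\frac k{mL},\ \frac u{L^2}\log^2\Big(e+\frac{kL}{mu}\Big)\Big\}.$$
This recovers (1) for $u\ge L^2$, and shows that (1) can fail when $u=o(L^2)$.

The dichotomy is not special to the KL divergence.

**Theorem 2.** *Fix a profile and a continuous function $\phi$ on $[0,\infty)$ that is not a polynomial. Suppose $\phi(t)=o(t^a)$ as $t\to\infty$, for an integer $a\ge2$ with $f_a<\infty$.*

*(a) If Carleman's condition holds, then for every $\epsilon>0$ there are $\delta,C_1>0$ such that $R_\phi^*\le\epsilon$ whenever $k$ is large, $m\ge k^{1-\delta}$ and $n\ge C_1k/\log k$.*

*(b) If it fails, there is $c>0$ such that $R^*_\phi\ge c$ whenever $k$ is large and $m\le ck/\log k$, for every $n$.*

The generators of the total variation, squared Hellinger, Jensen–Shannon and KL divergences satisfy the hypotheses for every profile. For mutual information, no separate sample of $Q$ is needed.

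**Corollary 2.** *Fix a profile satisfying Carleman's condition and $\epsilon>0$. There is $\delta>0$ such that, for large $k$, $I(X;Y)$ can be estimated with quadratic risk at most $\epsilon$ from $k^{2-\delta}$ samples, uniformly over laws on $[k]^2$ with $(P_{XY},P_X\times P_Y)\in\mathcal M_{k^2,f}$.*

By comparison, the entropy estimators of [4], [5] use order $k^2/\log k$ samples for this task. Theorem 1 is treated in Section II, and Theorem 2 and Corollary 2 in Section III.

## II. Minimax Quadratic Risk over $\mathcal M_{k,f}$

### A. Poisson Sampling

For upper bounds we assume that $M_i\sim\mathrm{Poi}(mP_i/2)$ and $N_i\sim\mathrm{Poi}(nQ_i/2)$ are independent. With probability at least $1/4$, the totals are at most $m$ and $n$. Drawing the totals conditionally on this event, and averaging over the draw, gives an estimator in the original model with at most four times the risk.

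Let $G(p,q)=\sum g_{ab}p^aq^b$ be an entire function of exponential type with real coefficients. Define the finite sum
$$\hat G(M_i,N_i)=\sum_{a,b}g_{ab}(M_i)_a(N_i)_b(2/m)^a(2/n)^b.$$
Let $Z,Z'$ be complex variables whose four real components are independent standard normals, and put
$$\tilde p=p+\sqrt{p/m}\,Z,\qquad\tilde q=q+\sqrt{q/n}\,Z'.$$
The following is a Poisson form of the Segal–Bargmann isometry [16].

**Lemma 1.** *If $(P_i,Q_i)=(p,q)$, then $\hat G(M_i,N_i)$ has mean $G(p,q)$ and variance $\mathbb E|G(\tilde p,\tilde q)-G(p,q)|^2$.*

*Proof.* See Appendix A. ∎

Two elementary facts accompany this lemma. First, $\mathbb Ee^{\lambda|Z|}\le2e^{\lambda^2}$, since $\lambda|Z|\le\lambda^2+|Z|^2/4$. Second, if $v\ge0$ and $|z-v|\le\omega\sqrt v$, the principal square root satisfies
$$|\sqrt z-\sqrt v|\le\omega,\qquad1+v\le e^{2\omega}(1+|z|).\tag{4}$$

### B. Minimax Lower Bound

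We use the generalized Le Cam's method [17] in the following form. Let $(t,Y)$ be a nonnegative random pair, and let $X=tY$. From $k-1$ independent copies form
$$p=\Big(\frac{X_1}{k-1},\dots,\frac{X_{k-1}}{k-1},1-\mathbb EX\Big),\qquad q=\Big(\frac{Y_1}{k-1},\dots,\frac{Y_{k-1}}{k-1},1-\mathbb EY\Big).$$
Set $P=p/|p|$ and $Q=q/|q|$, where $|\cdot|$ is the total mass.

**Lemma 2.** *Suppose two laws of $(t,Y)$ satisfy the following conditions.*

1. *They have the same $\mathbb EX$ and the same $\mathbb EY$, both at most $1/10$.*
2. *Under each, $\mathbb E[Yt^{j+1}]\le10^{-3j}F_j$ for all $j\ge1$.*
3. *The two mixtures $\mathbb E\big[\mathrm{Poi}(\frac{20mX}{k-1})\otimes\mathrm{Poi}(\frac{20nY}{k-1})\big]$ are within total variation $1/(10k)$.*
4. *There are two intervals at distance $\Delta$ such that, under each law, with probability at least $0.9$, both $|p|$ and $|q|$ lie in $[0.9,1.1]$ and $D_\phi(P\|Q)$ lies in the corresponding interval.*

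*Then $R_\phi^*\gtrsim\Delta^2$.*

*Proof.* See Appendix B. ∎

**Proposition 1.** *$R^*\gtrsim\min\{1,\rho\}$.*

*Outline of Proof.* The data reveal only the moments $\mathbb E[X^aY^b]=\mathbb E[t^aY^{a+b}]$ of low total degree. A signed measure in $t$ annihilates those with small $a$. Its tail is damped by one multiplier for each Rényi constraint. The multiplier for order $\alpha$ has degree proportional to $f_\alpha^{-1/2}$, which produces $S$. The remaining moments have high degree in $Y$, and a second signed measure annihilates them. The divergence is linear in $Y$ and survives. The details, and the other terms of (3), are in Appendix C. ∎

### C. Minimax Upper Bound via Optimal Estimator

We first replace the logarithm by an entire function. Fix a smooth function $\chi$ on $[0,1]$ that equals $1$ near $0$ and $0$ near $1$. Let
$$\ell(z)=c_0+2\int_0^1\big(1-\cos(\xi\sqrt z)\big)\frac{\chi(\xi)}\xi\,d\xi.$$
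Then $z\ell'(z)-1=\int_0^1\cos(\xi\sqrt z)\chi'(\xi)\,d\xi$. Integration by parts shows that this function and its derivative are $O(e^{|\mathrm{Im}\sqrt z|}/(1+|z|))$. We may therefore choose $c_0$ so that $\ell(v)-\log v\to0$ as $v\to\infty$, and then
$$|\ell(v)-\log v|\lesssim\log\Big(1+\frac1v\Big),\qquad|\ell^{(j)}(z)|\lesssim\frac{e^{|\mathrm{Im}\sqrt z|}}{(1+|z|)^j}\quad(j=1,2).\tag{5}$$
With $T=L/2000$, define
$$G_1(p,q)=p\big[\ell(Tmp)-\ell(Tnq)+\log(n/m)\big],\qquad\hat D_1=\sum_i\hat G_1(M_i,N_i).$$

**Proposition 2.** *The worst-case risk of $\hat D_1$ is at most a constant times $\big(\frac k{mL}+B\big)^2+\frac{\log^2f_2}m+\frac{f_2}n$.*

*Proof.* See Appendix D. ∎

When $S^2>mL/k$, a better estimator is built from moments of the density ratio. The next lemma shows that polynomials can follow oscillations in $\sqrt t$ up to a frequency given by the Carleman sum.

**Lemma 3.** *Let $K\ge1$ be an integer and $d\ge4$ a power of two. There are a number $s\ge0$ and a polynomial $\pi(t)=\sum_{j\le d}\pi_jt^j$ such that*
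$$s\ge\frac1{4eK}\sum_{\alpha=2}^{2Kd+1}f_\alpha^{-1/2}-1,\qquad|\pi_j|\le e^df_{Kj+1}^{-j}\quad(j\ge1),$$
$$|\cos(s\sqrt t)-\pi(t)|\le\sum_{j=2}^d\Big(\frac t{2f_{Kj+1}}\Big)^j\quad(t\ge0).\tag{6}$$

Put $\bar Q_i=Q_i+1/k$ and $U_j=\sum_iP_i^j\bar Q_i^{1-j}$, so that $U_j\le F_{j-1}$.

**Lemma 4.** *For integers $2\le j\le d$, there is an estimator $\hat U_j$ with $|\mathbb E\hat U_j-U_j|\le e^{-2d}U_j$ and*
$$\mathrm{Var}(\hat U_j)\le e^{C(d+d^2k/n)}\bigg[F_{2j}\Big(\frac1m+\frac1k\Big)+\frac{F_j}k\Big(\frac{jk}m\Big)^j\bigg].$$

Both lemmas are proved in Appendix E.

Let $K\ge20$ be a sufficiently large universal integer, and suppose $S\ge S_0:=8eK$. Let $d$ be the largest power of two with $Kd\le J-2$. Then $d\ge4$ and $2Kd+1\ge J$, so Lemma 3 gives $s\ge S/S_0\ge1$. With $\kappa=2(\chi/\xi)''$, define
$$H(t)=\sum_{j=1}^dH_jt^j,\qquad H_1=c_0-\log s^2,\qquad H_j=\frac{\pi_j}{s^2}\int_0^1\xi^{2j}\kappa(\xi)\,d\xi\quad(j\ge2).$$
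This polynomial approximates $t\log t$. We write
$$D(P\|Q)=\sum_iP_i\log\frac{P_i}{\bar Q_i}+\sum_iP_i\log\frac{\bar Q_i}{Q_i}\tag{7}$$
and estimate the two sums separately:
$$\hat D_2=H_1+\sum_{j=2}^dH_j\hat U_j+\sum_i\hat G_2(M_i,N_i),$$
where $G_2(p,q)=p\big[\ell(Tn(q+1/k))-\ell(Tnq)\big]$.

**Proposition 3.** *If $S\ge S_0$, the worst-case risk of $\hat D_2$ is at most a constant times $(S^{-2}+B)^2+f_2/n$.*

*Proof.* See Appendix F. ∎

We use $\hat D_1$ if $S^2\le mL/k$, and $\hat D_2$ if $S^2>mL/k$ and $S\ge S_0$. In the remaining case $\rho\gtrsim1$. Hence $\min\{1,R^*\}\lesssim\rho$, and Proposition 1 completes the proof of Theorem 1.

## III. Dichotomy for General Divergences

In this section constants may depend on $f$ and $\phi$. Write $\Psi(u)=\phi(u^2)$ for real $u$.

### A. Upper Bound under Carleman's Condition

We prove Theorem 2(a). Given $\epsilon>0$, choose an even, smooth, compactly supported $\Psi_0$ with $|\Psi-\Psi_0|\le\epsilon(1+u^{2a})$. By Fourier inversion, $\Psi_0$ is uniformly within $\epsilon$ of $\int_0^\Xi h(\xi)\cos(\xi u)\,d\xi$, for some finite $\Xi$ and integrable $h$.

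Apply Lemma 3 with $K=1$. Carleman's condition allows $s$ to be arbitrarily large. For $\xi\le\Xi\le s$, (6) and $\sum_iQ_it_i^j\le f_{j+1}^j$ give
$$\sum_iQ_i\big|\cos(\xi\sqrt{t_i})-\pi(\xi^2t_i/s^2)\big|\le(\Xi/s)^4.$$
Thus there is a polynomial $\phi_0$, independent of $k$, with $|D_\phi-D_{\phi_0}|\le C\epsilon$ on $\mathcal M_{k,f}$. It remains to estimate $\sum_iQ_it_i^j$ to any fixed accuracy for $2\le j\le j_0$, where $j_0=\max\{2,\deg\phi_0\}$.

Add null symbols to enlarge the alphabet to size $Ak$, and define $U_j$ on this alphabet. Since $1-(Q_i/\bar Q_i)^{j-1}\le\min\{1,j/(Ak\bar Q_i)\}$, the Cauchy–Schwarz inequality gives
$$0\le\sum_iQ_it_i^j-U_j\le\sqrt{jF_{2j}/A}.$$
Choose $A$, and then $d$ in Lemma 4, large enough to make the bias small. Choose $C_1$ so that $e^{Cd^2Ak/n}\le k^{1/10}$, and take $\delta=1/(2j_0)$. The variances then tend to zero. ∎

*Proof of Corollary 2.* Use $\lceil k^{3/2}\rceil$ samples to form the empirical marginals. Let $A_X,A_Y$ be their averages with the uniform distribution. By the Chernoff bound, $P_X\le4A_X$ and $P_Y\le4A_Y$ with probability $1-o(1)$. On this event $(P_{XY},A_X\times A_Y)\in\mathcal M_{k^2,16f}$. Moreover,
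$$I(X;Y)=D(P_{XY}\|A_X\times A_Y)-D(P_X\|A_X)-D(P_Y\|A_Y).$$
The three reference distributions are known and can be sampled freely. Apply Theorem 2(a) to each term with fresh samples, and clip the result to $[0,\log f_2]$. ∎

### B. Lower Bound when Carleman's Condition Fails

We prove Theorem 2(b). With $\mathrm{sinc}\,z=(\sin z)/z$, let
$$\Phi(u)=\mathrm{sinc}^{2a+2}(\epsilon u)\prod_{\alpha\ge2}\mathrm{sinc}^2(\epsilon_\alpha u),\qquad\epsilon_\alpha=\min\{\epsilon,32f_\alpha^{-1/2}\}.$$
This function is entire. With $\xi_1=(2a+2)\epsilon+2\sum_\alpha\epsilon_\alpha$, it satisfies
$$|\Phi(z)|\le C_\epsilon e^{\xi_1|\mathrm{Im}z|}(1+|z|)^{-2a-2}.$$
Only finitely many $\epsilon_\alpha$ differ from $32f_\alpha^{-1/2}$. Bounding the factors with $\alpha\le j+1$ by $(\epsilon_\alpha u)^{-2}$ therefore gives
$$\int u^{2j+2}\Phi(u)\,du\le C_\epsilon10^{-3j}F_j.\tag{8}$$

Since $\Psi$ is not a polynomial, its distributional Fourier transform is not supported in $[-\xi_0,\xi_0]$ for some $\xi_0>0$. As $\epsilon\to0$, convergence of the Carleman series gives $\xi_1\to0$, and $\Psi\Phi\to\Psi$ as tempered distributions. We can thus fix $\epsilon$ with $\xi_1\le\xi_0/2$, and $\xi>\xi_0$, such that
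$$\nu(du)=\Phi(u)\cos(\xi u)\,du\quad\text{satisfies}\quad\int\Psi\,d\nu\ne0.$$

Let $g$ be even, entire, and of at most quadratic growth on each horizontal strip. Replacing $\cos(\xi u)$ by $e^{i\xi u}$ and shifting the contour to height $h>0$ gives
$$\Big|\int g\,d\nu\Big|\le Ce^{-\xi_0h/2}\int\frac{|g(u+ih)|}{(1+|u|)^{2a+2}}\,du.\tag{9}$$
Letting $h\to\infty$ shows that $\nu$ annihilates $1$ and $u^2$.

Draw $u$ from the normalized positive or negative part of $\nu$. Put $t=u^2$ and $Y=\gamma$, a small constant. Conditions 1 and 2 of Lemma 2 hold, by the preceding sentence and (8).

For condition 3, put $\lambda=20\gamma m/(k-1)$ and $g_l(z)=e^{-\lambda z^2}(\lambda z^2)^l/l!$. Then $\sum_l|g_l(u+ih)|=e^{2\lambda h^2}$. By (9) with $h=\xi_0/(8\lambda)$, the total variation is at most $Ce^{-\xi_0^2/(32\lambda)}$. This is $O(k^{-2})$ when $m\le ck/L$ and $c$ is small.

Finally, $|q|=1$, $|p|\to1$ in probability, and
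$$D_\phi(P\|Q)=\frac\gamma{k-1}\sum_{i<k}\phi\Big(\frac{u_i^2}{|p|}\Big)+(1-\gamma)\,\phi\Big(\frac{1-\mathbb EX}{(1-\gamma)|p|}\Big).$$
The function $\sup_{1/2\le b\le2}|\phi(bu^2)|$ is integrable under both laws. By the uniform law of large numbers, $D_\phi(P\|Q)$ converges in probability to a constant under each. The constants differ because $\int\Psi\,d\nu\ne0$. Condition 4 follows, and Lemma 2 applies. ∎

## IV. Conclusion

We determined the minimax rate for estimating the KL divergence under arbitrary bounds on the Rényi divergences of integer order. The two sample sizes interact through a truncated Carleman series. Convergence of the full series is exactly what forces $k/\log k$ samples of $P$, both for the KL divergence and for general non-polynomial divergences. The estimator uses the profile, and adaptation to an unknown profile is left open.

## Appendix A. Proof of Lemma 1

Unbiasedness follows from $\mathbb E(M_i)_a=(mp/2)^a$. Since $(x)_a(x)_b=\sum_l\binom al\binom bl\,l!\,(x)_{a+b-l}$ and $\mathbb E|Z|^{2l}=2^ll!$,
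$$(2/m)^{a+b}\,\mathbb E[(M_i)_a(M_i)_b]=\sum_l\binom al\binom bl\,l!\,(2/m)^lp^{a+b-l}=\mathbb E\big[\tilde p^{\,a}\,\overline{\tilde p}^{\,b}\big].\tag{10}$$
The same identity holds for $N_i$. Hence $\mathbb E\hat G^2=\mathbb E|G(\tilde p,\tilde q)|^2$, and also $\mathbb EG(\tilde p,\tilde q)=G(p,q)$. All sums converge absolutely, because $\sum|g_{ab}|p^aq^b$ has exponential type. ∎

## Appendix B. Proof of Lemma 2

By condition 2 and Markov's inequality, with probability at least $1-1/99$,
$$\sum_{i<k}p_i^{j+1}q_i^{-j}\le10^{-j}F_j\quad\text{for all }j\ge1.$$
The last symbol contributes at most $(10/9)^j\le(5/9)^jF_j$. On the event in condition 4, normalization multiplies the total by at most $(1.1/0.81)^j$. Since $(1/10+5/9)(1.1/0.81)<1$, both events together imply $(P,Q)\in\mathcal M_{k,f}$.

Observe Poisson samples with intensities $20mp$ and $20nq$. On these events, they contain at least $m$ and $n$ observations except with probability $0.01$. Given their sizes, they are i.i.d. from $P$ and $Q$. An estimator with risk $R$ thus gives a test between the two priors, each of whose error probabilities is at most $0.13+4R/\Delta^2$. By condition 3, the two error probabilities sum to at least $0.9$. Hence $R\gtrsim\Delta^2$. ∎

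## Appendix C. Proof of Proposition 1

Put $\sigma=\max\{1,S,\sqrt{mL/k}\}$ and $w=\min\{1,B\}$. It suffices to bound $R^*$ below, up to constants, by each of $(\log^2f_2)/m$, $\min\{1,f_2/n\}$, $\sigma^{-4}$ and $w^2$.

### A. Bounds Using Le Cam's Two-Point Method

Let $P=(a,1-a)$ and $Q=(b,1-b)$. The pairs below have density ratio at most $f_2$, so they lie in $\mathcal M_{k,f}$.

First fix $b=1/(2f_2)$ and let $a\in[3/8,1/2]$. Then $\partial_aD\ge\log(0.9f_2)$. Two values of $a$ at distance $1/(8\sqrt m)$ give sample laws with bounded KL divergence. Hence $R^*\gtrsim(\log^2f_2)/m$.

Next fix $a=1/2$ and let $b\in[1/(2f_2),3/(4f_2)]$. Then $-\partial_bD\ge f_2/6$. Two values of $b$ at distance $\min\{1,\sqrt{f_2/n}\}/(4f_2)$ again give bounded KL divergence. Hence $R^*\gtrsim\min\{1,f_2/n\}$.

For bounded $k$, these bounds dominate $\sigma^{-4}$ and $w^2$. We assume from now on that $k$ exceeds a large universal constant.

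### B. Construction of Two Signed Measures

**Lemma 5.** *There is a universal $\eta\in(0,1)$ with the following properties.*

*(a) Let $d\ge1$ be an integer. Let finitely many $b_l\in(0,\infty]$ satisfy $\sum_lb_l^{-1/2}\le1$, and put $W(v)=(1+v)^2\prod_l\max\{1,v/b_l\}$. There is a signed measure $\nu$ on $[0,d^2]$ that annihilates all polynomials of degree at most $d$, with*
$$\int W\,d|\nu|\lesssim1,\qquad\int v\log v\,d\nu\gtrsim1,\qquad-\int\log(\eta+v)\,d\nu\gtrsim1.$$

*(b) Let $1\le d<d'$ be integers. There is a signed measure $\tau$ on $[0,(d'/d)^2]$ that annihilates $y^j$ for $d<j\le d'$, with*
$$\int(1+y)\,d|\tau|\lesssim1,\qquad\int y\,d\tau\gtrsim1.$$

*Proof.* We use the inequalities of A. and V. Markov [18]. If $g(v)=\sum g_jv^j$ has degree at most $r$ and $|g|\le1$ on $[0,V]$, then
$$\sup_{[0,V]}|g'|\le2r^2/V,\qquad|g_j|\le(4r^2/V)^j/(2j)!.\tag{11}$$
For $v=V\sin^2\theta$ and $r=\lceil\sqrt{V/b}\,\rceil$, put $\Phi_b(v)=\sin^2(r\theta)/(r^2\sin^2\theta)$, and let $\Phi_\infty=1$. This is a polynomial of degree at most $\sqrt{V/b}$, with $\Phi_b(0)=1$ and $0\le\Phi_b(v)\le\min\{1,b/v\}$ on $[0,V]$.

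(a) Take $V=d^2$ and $\Phi=\Phi_1^2\prod_l\Phi_{b_l}$. Then $\deg\Phi\le3d$ and $\Phi W\le4$. Suppose $\deg g\le d$ and $|g|\le W$ on $[0,V]$. By (11), the first two derivatives of $\Phi$ and $g\Phi$ are $O(1)$. Since $\Phi(0)=1$, we have $|g''|\lesssim1$ on a universal interval $[0,c]$. For $2\eta\le c$,
$$|g(0)-2g(\eta)+g(2\eta)|\le C\eta^2.$$
By the Hahn–Banach and Riesz theorems, this linear functional is represented on polynomials of degree at most $d$ by a signed measure $\nu_1$ with $\int W\,d|\nu_1|\le C\eta^2$. Let $\nu=\delta_0-2\delta_\eta+\delta_{2\eta}-\nu_1$. Then
$$\int v\log v\,d\nu\ge2\eta\log2-C\eta^2,\qquad\int\log(\eta+v)\,d\nu\le\log\tfrac34+C\eta^2\log\tfrac1\eta.$$
Also $W\le4$ on $[0,1]$. A small $\eta$ gives the claim.

(b) Take $V=(d'/d)^2$. Let $g$ be in the span of the $y^j$ with $d<j\le d'$, and suppose $|g(y)|\le1+y$ on $[0,V]$. Then $g\Phi_1$ is bounded by $2$, has degree at most $2d'$, and has no terms of degree at most $d$. By (11), for small $\eta$,
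$$|g(\eta)\Phi_1(\eta)|\le2\sum_{j>d}\frac{(16d^2\eta)^j}{(2j)!}\le2\sum_{j\ge2}(4e^2\eta)^j\le C\eta^2,$$
and $\Phi_1(\eta)\ge1/2$. As before, $g\mapsto g(\eta)$ is represented by some $\tau_1$ with $\int(1+y)\,d|\tau_1|\le C\eta^2$. Take $\tau=\delta_\eta-\tau_1$. ∎

### C. Bounds Using Generalized Le Cam's Method

We first record how conditions 3 and 4 of Lemma 2 will be checked.

Suppose $20(mX+nY)/(k-1)\le\Lambda$, the mixed moments of $(X,Y)$ agree up to total degree $r$, and $4e\Lambda\le r$. Expand the Poisson probabilities in power series. The terms of total degree $j$ have absolute sum at most $(2\Lambda)^j/j!$, so the total variation is at most
$$\sum_{j>r}(2\Lambda)^j/j!\le(2e\Lambda/r)^r.\tag{12}$$
If $X$ or $Y$ is the same constant under both laws, it may be omitted from $\Lambda$.

Next, $D(P\|Q)=|p|^{-1}\sum_ip_i\log(p_i/q_i)+\log(|q|/|p|)$. Let the two values of $\mathbb E[X\log t]$ differ by $2\Delta\lesssim1$. By Chebyshev's inequality, condition 4 holds for large $k$ if
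$$\big(1+|\mathbb E[X\log t]|\big)\,\mathrm{sd}(X)+\mathrm{sd}(Y)+\mathrm{sd}(X\log t)\lesssim L^4\Delta.\tag{13}$$
Below, $d'=\lceil L\rceil$ and $\gamma$ is a sufficiently small universal constant.

*1) Proof of $R^*\gtrsim\sigma^{-4}$.* If $m>k^2$, then $\sigma^{-4}\lesssim1/m$ and we are done. Assume $m\le k^2$, so that $\log\sigma\lesssim L$. Let
$$d=\big\lceil\min\{L,8\sigma\sqrt{f_J}\}\big\rceil.$$
Since $\sigma\sqrt{f_J}\ge J-1$, we have $d\le9\sigma\sqrt{f_J}$. If $d<d'$, then also
$$4J\le8\sigma\sqrt{f_J}\le d<L.\tag{14}$$

Take $\nu$ from Lemma 5(a) with $b_l=\sigma^2f_{l+1}$ for $1\le l<J$. This is allowed because $S\le\sigma$. We distinguish two cases.

- **Case I:** $d=d'$, or $J\log\big(e+\frac{kL}{mf_J}\big)\ge L$. Take $\tau=\delta_1$.
- **Case II:** otherwise. Then $d<d'$, and $J\ge\sqrt{nL/k}$ by (2). Take $\tau$ from Lemma 5(b).

The positive and negative parts of $\nu\otimes\tau$ have equal mass. Divide both by a large constant, and put the remaining mass at $(0,1)$. This gives two laws of $(v,y)$ with $\mathbb E[W(v)(1+y)]\le3$. Set
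$$t=\gamma v/\sigma^2,\qquad Y=\gamma y.$$

Condition 1 holds because $\nu$ annihilates $1$ and $v$. For $j<J$, we have $(v/(\sigma^2f_{j+1}))^j\le W(v)/(1+v)^2$. For $j\ge J$, we have $v/(\sigma^2f_{j+1})\le81$. In both ranges $t^{j+1}\le(81\gamma)^jF_jW(v)$, which gives condition 2.

We check condition 3 in Case I. Here $Y$ is constant, the moments of $X$ agree up to degree $d$, and $\Lambda/d\lesssim\gamma md/(k\sigma^2)$. If $d=d'$, this is $O(\gamma)$, and (12) is at most $k^{-2}$. If $d<d'$, put $u=kL/(mf_J)$. Then $u\ge L^2/(\sigma^2f_J)\ge1$ and
$$\Lambda/d\lesssim\gamma m\sqrt{f_J}/(k\sigma)\le\gamma u^{-1/2}.$$
By (12) and (14), the total variation is at most $(e+u)^{-d/2}\le(e+u)^{-2J}\le k^{-2}$.

In Case II, consider $X^aY^b$ with $a+b\le d'$. It is a multiple of $v^ay^{a+b}$. It is annihilated by $\nu$ if $a\le d$, and by $\tau$ if $a>d$. By (14), $d^2\ge nL/k$ and $d^2\ge mf_JL/k$. Since $t\le f_J$,
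$$\Lambda\lesssim\gamma\,\frac{n+mf_J}k\Big(\frac{d'}d\Big)^2\lesssim\gamma d'.$$
Again (12) is at most $k^{-2}$.

Finally,
$$\Delta\asymp\sigma^{-2}\int y\,d\tau\int v\log v\,d\nu\asymp\sigma^{-2}.$$
Both $vy$ and $y$ are at most $d'^2$. Hence $X\lesssim L^2\sigma^{-2}$ and $|X\log t|\lesssim L^3\sigma^{-2}$. Also $|\mathbb E[X\log t]|\lesssim\sigma^{-2}(1+\log\sigma)\lesssim1$. In Case I, $Y$ is constant. In Case II, $Y\lesssim L^2\le L^4\sigma^{-2}$ by (14). Thus (13) holds, and Lemma 2 gives the bound.

*2) Proof of $R^*\gtrsim w^2$.* Let $r=\min\{1,k/(nL)\}$. The definition of $B$ gives $r\le w$ and $w^{j+1}\le r^jF_j$ for all $j\ge1$.

Apply Lemma 5(a) with degree $d'$ and no $b_l$. As above, obtain two laws of $v$ with $\mathbb E(1+v)^2\le2$. Set
$$X=\gamma^2w,\qquad Y=\gamma r(\eta+v),\qquad t=X/Y.$$
Then $Yt^{j+1}\le(\gamma/\eta)^jF_j$, and conditions 1 and 2 hold. The moments of $Y$ agree up to degree $d'$, and $\Lambda\lesssim\gamma d'$, so (12) gives condition 3.

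The last inequality in Lemma 5(a) gives $\Delta\asymp w$. Since $\mathrm{sd}(X)=0$, $\mathrm{sd}(Y)\lesssim r$ and $\mathrm{sd}(X\log t)\lesssim w$, (13) holds. Lemma 2 completes the proof. ∎

## Appendix D. Proof of Proposition 2

Symbols with $P_i=0$ contribute nothing and are omitted. Put $x_i=TmP_i$ and $y_i=TnQ_i$.

Let $g(y)$ be any of $\log(1+1/y)$, $\log^2(1+1/y)$ and $1/(1+y)$. Then $yg(y)^b\lesssim1$ for $1\le b\le2$. For any set $I$ of symbols and any integer $\alpha\ge2$, Hölder's inequality gives
$$\sum_{i\in I}P_ig(y_i)\le F_{\alpha-1}^{1/\alpha}\Big(\sum_{i\in I}Q_ig(y_i)^{\frac\alpha{\alpha-1}}\Big)^{1-1/\alpha}\lesssim\Big(\frac{|I|f_\alpha}{nL}\Big)^{1-1/\alpha}.$$
In particular,
$$\sum_iP_ig(y_i)\lesssim B,\qquad\max_iP_ig(y_i)\lesssim k^{-1/2}B.\tag{15}$$

### A. Bounds on the Bias

By (5) and (15), the absolute bias is at most a constant times
$$\sum_iP_i\big[\log(1+1/x_i)+\log(1+1/y_i)\big]\lesssim\frac k{mL}+B.$$

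### B. Bounds on the Variance

Fix a symbol, and let $\tilde x=x+\sqrt{Tx}\,Z$ and $\tilde y=y+\sqrt{Ty}\,Z'$. We apply Lemma 1 to
$$G_1(\tilde p,\tilde q)-G_1(p,q)=\big[G_1(\tilde p,q)-G_1(p,q)\big]-\tilde p\big[\ell(\tilde y)-\ell(y)\big].\tag{16}$$

Put $\omega=\sqrt T|Z'|$. By (4) and (5), the first-order Taylor expansion of $\ell(\tilde y)$ about $y$ has remainder $O(e^{7\omega}/(1+y))$. Our choice of $T$ gives $\mathbb Ee^{14\omega}\le2k^{1/10}$. Also $\mathbb E|\tilde p|^2\lesssim p^2+m^{-2}$. The second term of (16) therefore contributes at most a constant times
$$\sum_i\Big(P_i^2+\frac1{m^2}\Big)\frac{Ty_i+k^{1/10}}{(1+y_i)^2}\lesssim\frac{f_2}n+B^2+\frac{k^{11/10}}{m^2},\tag{17}$$
where both bounds in (15) were used.

Similarly, the first-order expansion of $\tilde x\ell(\tilde x)$ has remainder $O(e^{5\sqrt T|Z|})$. Moreover,
$$|\partial_pG_1(P_i,Q_i)|\lesssim|\log t_i|+1+\log(1+1/x_i)+\log(1+1/y_i).$$
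We have $\sum_iP_i\log^2t_i\lesssim\log^2f_2$. Indeed, $t\log^2t\le1$ for $t\le1$, and Jensen's inequality applies to the concave function $\log^2(e+t)$. Also $\log^2(1+1/x)\le1/x$. The first term of (16) thus contributes at most a constant times
$$\frac{\log^2f_2}m+\frac Bm+\frac{k^{11/10}}{m^2}.$$
Since $B/m\le B^2+m^{-2}$ and $k^{11/10}\lesssim k^2/L^2$, the proposition follows. ∎

## Appendix E. Proofs of Lemmas 3 and 4

### A. Proof of Lemma 3

By log-convexity, $F_j=\mu_1\cdots\mu_j$ with $2\le\mu_1\le\mu_2\le\dots\le\infty$. For $a\in\{4,8,\dots,d\}$, put
$$s_a=\frac a{e\sqrt{2\mu_{Ka}}},\qquad E_a(u)=\sum_{l<a}\frac{(is_au)^l}{l!}.$$
Let $s=\sum_as_a$, and define $\pi$ by $\pi(u^2)=\mathrm{Re}\prod_aE_a(u)$ for real $u$. The right side is an even polynomial of degree less than $2d$.

Carleman's inequality states that $\sum_{j\le r}(x_1\cdots x_j)^{1/j}\le e\sum_{j\le r}x_j$ for $x_j\ge0$ [11]. Together with monotonicity of $\mu_l$, it gives
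$$s\ge\frac1{4K}\sum_{l=4K}^{2Kd-1}\mu_l^{-1/2}\ge\frac1{4K}\Big(\frac1e\sum_{\alpha=2}^{2Kd+1}f_\alpha^{-1/2}-4K\Big).$$

Suppose integers $0\le l_a\le a$ satisfy $\sum_al_a=2j$. Then
$$\prod_a\mu_{Ka}^{l_a/2}\ge\prod_{l=1}^j\mu_{Kl}\ge F_{Kj}^{1/K}=f_{Kj+1}^{\,j}.\tag{18}$$
For the first inequality, list the $2j$ factors $\mu_{Ka}^{1/2}$ in increasing order of $a$. The $r$th factor has $r\le4+8+\dots+a<2a$, so it is at least $\mu_{K\lceil r/2\rceil}^{1/2}$.

Expanding $\prod_aE_a$ and using (18) gives
$$|\pi_j|\le f_{Kj+1}^{-j}\exp\Big(\sum_a\frac a{e\sqrt2}\Big)\le e^df_{Kj+1}^{-j}.$$
For $t=u^2$, Taylor's theorem gives $|e^{is_au}-E_a(u)|\le(t/(2\mu_{Ka}))^{a/2}$. Since each exponential has modulus one,
$$|\cos(s\sqrt t)-\pi(t)|\le\prod_a\Big(1+\Big(\frac t{2\mu_{Ka}}\Big)^{a/2}\Big)-1.$$
Distinct nonempty sets of indices $a$ give distinct powers $t^j$, with $2\le j<d$. Applying (18) to each term proves (6). ∎

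### B. Proof of Lemma 4

We cancel the pole of $(q+1/k)^{1-j}$ by a factor that is close to one for $q\ge0$. Let
$$\theta(z)=\frac{\sin(7\sqrt z)}{\sqrt z\,\sinh7},\qquad\beta=(1-\theta)^d\sum_{l<d}\binom{d-1+l}l\theta^l.$$
Since $\theta(-1)=1$, the entire function $\beta$ vanishes to order at least $d$ at $-1$. For $\theta\in[0,1]$, $\beta$ is the probability that $d$ failures precede $d$ successes. Hence we have the polynomial identity
$$1-\beta=\theta^d\sum_{l<d}\binom{d-1+l}l(1-\theta)^l,$$
and so $|1-\beta|\le(4|\theta|(1+|\theta|))^d$. For $z\ge0$ we have $|\theta|\le0.013$, which gives $|1-\beta|\le e^{-2d}$.

Define
$$G(p,q)=p^j(q+1/k)^{1-j}\beta(kq),\qquad\hat U_j=\sum_i\hat G(M_i,N_i).$$
The function $G$ is entire, and Lemma 1 gives the bias bound.

Let $g(u)=\beta(u^2)(1+u^2)^{1-j}$. For complex $|u|\ge2$, we have $|1-\beta(u^2)|\le8^de^{14d|\mathrm{Im}u|}/|u|$. Write $g(u)=(1+u^2)^{1-j}-(1-\beta(u^2))(1+u^2)^{1-j}$. For $|u|\ge3$, differentiate the first term directly and apply Cauchy's estimate on a unit disc to the second. For $|u|\le3$, use the maximum principle. This gives
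$$|g^{(r)}(u)|\le C^de^{14d|\mathrm{Im}u|}(1+|u|)^{2-2j-r}\quad(r=0,1).$$
Put $\bar q=q+1/k$ and $\omega=\sqrt{k/n}\,|Z'|$. By (4), $|\sqrt{k\tilde q}-\sqrt{kq}|\le\omega$. Therefore
$$|g(\sqrt{k\tilde q})|\le C^de^{17d\omega}(k\bar q)^{1-j},\qquad|g(\sqrt{k\tilde q})-g(\sqrt{kq})|\le C^de^{17d\omega}(k\bar q)^{1/2-j}.$$
By (10),
$$\mathbb E|\tilde p^j-p^j|^2=\sum_{l=1}^j\binom jl^2l!\,(2/m)^lp^{2j-l}\le C^j\Big[\frac{p^{2j-1}}m+p^j\Big(\frac jm\Big)^j\Big].$$
Since $G(p,q)=k^{j-1}p^jg(\sqrt{kq})$, Lemma 1 bounds the variance for one symbol by
$$e^{C(d+d^2k/n)}\bigg[\frac{p^{2j-1}}{m\bar q^{2j-2}}+\frac{p^j}{\bar q^{2j-2}}\Big(\frac jm\Big)^j+\frac{p^{2j}}{k\bar q^{2j-1}}\bigg].$$
Summed over symbols, the three terms in brackets are at most $F_{2j-2}/m$, $k^{j-1}F_{j-1}(j/m)^j$ and $F_{2j-1}/k$. This proves the lemma. ∎

## Appendix F. Proof of Proposition 3

Since $|\kappa(\xi)|\lesssim\xi^{-3}$, Lemma 3 gives
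$$|H_j|\lesssim s^{-2}e^df_{Kj+1}^{-j}\quad(2\le j\le d).\tag{19}$$
Terms with $f_{Kj+1}=\infty$ vanish and are omitted.

### A. Bounds on the Bias

Two integrations by parts give
$$v\ell(v)=c_0v+\int_0^1\Big[\cos(\xi\sqrt v)-1+\frac{\xi^2v}2\Big]\kappa(\xi)\,d\xi.$$
By (6), $\pi_0=1$ and $\pi_1=-s^2/2$. Thus $H(t)$ is obtained from $t\ell(s^2t)-t\log s^2$ by replacing $\cos(\xi s\sqrt t)$ with $\pi(\xi^2t)$. The error in this replacement carries a factor $\xi^4$, which is integrable against $|\kappa|$. By (5) and (6),
$$|H(t)-t\log t|\lesssim s^{-2}\Big[1+\sum_{j=2}^d\Big(\frac t{2f_{Kj+1}}\Big)^j\Big].$$
Set $t=P_i/\bar Q_i$, multiply by $\bar Q_i$ and sum. Since $\sum_i\bar Q_i=2$ and $U_j\le f_{Kj+1}^j$, the first sum in (7) is within $O(s^{-2})$ of $H_1+\sum_{j\ge2}H_jU_j$.

By Lemma 4 and (19), estimating the $U_j$ adds bias $O(s^{-2}de^{-d})$. By (5) and (15), the bias for the second sum in (7) is $O(B)$. The total bias is therefore $O(S^{-2}+B)$.

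### B. Bounds on the Variance

For $1\le j\le d$, the integer $Kj+1$ is less than $J$ and so violates (2). Hence
$$d\le\frac LK,\qquad\frac{d^2k}n\le\frac L{K^2},\qquad\Big(\frac{kL}{mf_{Kj+1}}\Big)^j\le k^{1/K}.\tag{20}$$
Also $K+1\le S\le K+Jf_{K+1}^{-1/2}$, so $f_2\le f_{K+1}\le J^2\lesssim L^2$. Taking $j=1$ in (20) now gives $m\gtrsim k^{9/10}$.

By (19), (20) and monotonicity of the profile,
$$H_j^2F_{2j}\lesssim e^{2d},\qquad H_j^2F_j(jk/m)^j\lesssim e^{2d}k^{1/K}.$$
Lemma 4 and the triangle inequality for standard deviations yield
$$\mathrm{Var}\Big(\sum_{j=2}^dH_j\hat U_j\Big)\lesssim d^2k^{C/K}\Big(\frac1m+\frac1k\Big)\lesssim k^{-1/2}.$$
Here $C$ does not depend on $K$, and $K$ is fixed so that $C/K\le1/10$.

For $G_2$, split as in (16). The bound (17) remains valid after the argument of $\ell$ is shifted by $Tn/k\ge0$. The other part of the variance is at most a constant times
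$$\frac1m\sum_iP_i\Big[\log^2\Big(1+\frac1{kQ_i}\Big)+\log^2\Big(1+\frac1{y_i}\Big)\Big]\lesssim\frac{\sqrt{f_2}+B}m,$$
by the Cauchy–Schwarz inequality and (15). Since $m\gtrsim k^{9/10}$ and $f_2\lesssim L^2$, we obtain
$$\mathrm{Var}(\hat D_2)\lesssim\frac{f_2}n+B^2+k^{-1/2}.$$
Finally, $S\le J\lesssim L$, so $k^{-1/2}\lesssim S^{-4}$. ∎

## References

[1] Y. Bu, S. Zou, Y. Liang, and V. V. Veeravalli, "Estimation of KL divergence: Optimal minimax rate," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[2] Y. Han, J. Jiao, and T. Weissman, "Minimax rate-optimal estimation of divergences between discrete distributions," arXiv:1605.09124, 2016.

[3] G. Valiant and P. Valiant, "Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," in *Proc. STOC*, 2011.

[4] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

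[5] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[6] J. Jiao, Y. Han, and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[7] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[8] J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi, "Estimating Rényi entropy of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[9] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, "Strong lower bounds for approximating distribution support size and the distinct elements problem," *SIAM J. Comput.*, vol. 39, 2009.

[10] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, vol. 45, 2017.

[11] T. Carleman, *Les fonctions quasi analytiques*. Gauthier-Villars, 1926.

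[12] D. S. Lubinsky, "A survey of weighted approximation for exponential weights," arXiv:math/0701099, 2007.

[13] F. Koehler and B. Wu, "Constructive approximation under Carleman's condition, with applications to smoothed analysis," arXiv:2512.04371, 2025.

[14] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987, ch. 19.

[15] G. G. Lorentz, "Approximation by incomplete polynomials (problems and results)," in *Padé and Rational Approximation*. Academic Press, 1977.

[16] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform, Part I," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
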